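\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\bf Elementary Proofs for Signed Random Dynamical Networks: The Relative-State-Flipping Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nodes that attract along positive arcs and repel along negative arcs. The arcs are sampled independently over time, each with probability bounded away from zero, and the attraction weight is small. Under connectivity assumptions and conditions on the attention paid to each sign, Shi, Proutiere, Johansson, Baras and Johansson obtained four theorems on almost sure convergence, deviation consensus, divergence and clustering for this model. We prove all four at full strength from first moments and the Borel--Cantelli lemmas. Convexity reduces the main estimate to initial states made of zeros and ones, where it becomes a counting argument. A telescoping sum then gives deviation consensus, and clustering and convergence follow as corollaries. No martingale theorem, law of large numbers or earlier consensus theorem is used. One hypothesis of the clustering theorem turns out to be unnecessary.
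\end{abstract}

\section{Introduction}

Repeated local averaging is a basic model of how agreement forms in a network \cite{degroot}. When some relations are hostile, the arcs carry signs and a rule is needed for the negative ones. Under state flipping \cite{altafini,stateflip}, a node moves toward the opposite of the state of a hostile neighbor. Under relative-state flipping, it moves away from that neighbor. Both rules are surveyed in \cite{survey}.

Shi, Proutiere, Johansson, Baras and Johansson \cite{source} studied the second rule over randomly sampled, time-varying digraphs. Their main results are four theorems, and we know of no other proof of them in the same generality. The consensus theorem is proved there by selecting, among $2n-3$ roots, $n-1$ that lie on one side of the midpoint of the states, propagating bounds from node to node, and applying a martingale lemma. The convergence and clustering theorems both need a separate lemma on the extreme states, which rests on two more martingale lemmas. In addition, the former imports a consensus theorem for arc-independent graphs (see \cite{saj}), and the latter uses a perturbed recursion and Fatou's lemma. The divergence theorem invokes a logarithmic drift argument from \cite{stateflip}.

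In this paper we prove all four theorems without that machinery. There are three simplifications.
\begin{itemize}
\item The expected spread after a block of averaging steps is convex in the initial state, so only states in $\{0,1\}^n$ need attention. For these we count the nodes that are still exactly at $0$ or $1$. The resulting contraction is twice the one used in \cite{source}. The surplus pays for all upward excursions of the spread, so that almost sure convergence follows from a telescoping sum.
\item If the negative attention is summable, switching it off at a late time changes the trajectory only with small probability. Clustering is therefore a corollary of consensus, and convergence is in turn a corollary of clustering.
\item In the divergence theorem, the expected \emph{reciprocal} of the spread decays geometrically. Summing it finishes the proof.
\end{itemize}

Several ingredients are borrowed. Counting with two disjoint sets, one of which must miss the root, is a known argument for deterministic consensus; see Blondel and Olshevsky \cite[Section 2.1, Example 4]{bo} and Charron-Bost, F\"ugger and Nowak \cite[Lemma 6]{cfn}. Testing a stochastic matrix on zero-one vectors is a standard way to compute Dobrushin's coefficient, and the sets of maximal and minimal nodes appear as faces of a polyhedron in \cite{chj}. Here these ideas are applied to the expected spread. The one-step bounds of Lemma~\ref{step}, and the observations that negative updates eventually stop and that idle slots can be skipped, are in \cite{source}. Forcing growth by repeating one negative arc comes from \cite{gossip,source}. Reciprocal test functions are a familiar device in transience proofs.

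Section 2 describes the model, Section 3 states the theorems, and Section 4 proves them. Section 5 concludes. Theorems and assumptions carry the same numbers as in the arXiv version of \cite{source}, to which all comparisons refer.

\subsection*{Graph Theory, Notations and Terminologies}

Digraphs have no loops, and the arc $(j,i)$ starts at $j$ and ends at $i$. A \emph{root} is a node with a directed path to every other node. A digraph has a \emph{spanning tree} if it has a root. It is \emph{weakly connected} if it is connected once directions are ignored. The \emph{positive clusters} of a signed digraph are the node sets of the weakly connected components of its positive subgraph. We write $\one$ for the all-ones vector, $1_F$ for the indicator of an event $F$, and $\delta(x)=\max_i x_i-\min_i x_i$ for the \emph{spread} of a vector. The spread is a seminorm.

We use the two Borel--Cantelli lemmas \cite[Section 2.3]{durrett}. If $\sum_k\PP(F_k)<\infty$, then almost surely (a.s.) only finitely many $F_k$ occur. If the $F_k$ are independent and $\sum_k\PP(F_k)=\infty$, then a.s.\ infinitely many occur.

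\section{Random Network Model and Node Updates}

We recall the model of \cite{source}. We allow any $n\ge2$, so that results can be applied to a single cluster.

\subsection{Signed Random Dynamical Networks}

Let $\G_t=(\V,\EE_t)$, $t=0,1,\dots$, be deterministic signed digraphs on $\V=\{1,\dots,n\}$, with positive arcs $\EE_t^+$ and negative arcs $\EE_t^-$. In slot $t$ a random set $E_t\subseteq\EE_t$ is sampled. The sets $E_0,E_1,\dots$ are independent, but arcs within one slot may be dependent. Put $E_t^\pm=E_t\cap\EE_t^\pm$ and $N_i^\pm(t)=\{j:(j,i)\in E_t^\pm\}$.

\subsection{Node Updates}

The \emph{attentions} $B_t,D_t$, $t\ge0$, are Bernoulli variables with means $b_t,d_t\in[0,1]$, independent of one another and of the sampled arcs. Given weights $\alpha\ge0$, $\beta>0$ and a deterministic $s(0)\in\mathbb{R}^n$, the states evolve by
\begin{equation}\label{model}
s_i(t+1)=s_i(t)+\alpha B_t h_i^+(t)+\beta D_t h_i^-(t),
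\end{equation}
where
\[
h_i^+(t)=\sum_{j\in N_i^+(t)}\big(s_j(t)-s_i(t)\big),\qquad
h_i^-(t)=\sum_{j\in N_i^-(t)}\big(s_i(t)-s_j(t)\big).
\]
We write $\HH(t)=\delta(s(t))$ and $\rho_*=\min\{\alpha,\,1-(n-1)\alpha\}$.

For an integer $K\ge1$, a \emph{window} is a set of $K$ consecutive slots. Its positive (negative) graph has node set $\V$ and contains the arcs of $\EE_t^+$ (of $\EE_t^-$) for all $t$ in the window. Each theorem uses some of the following assumptions.

\medskip
\noindent{\bf A1.} For some $p_*\in(0,1)$, we have $\PP(e\in E_t)\ge p_*$ for all $t$ and $e\in\EE_t$.

\noindent{\bf A3.} No arc changes sign over time, so $\G_*=(\V,\bigcup_t\EE_t)$ is a signed digraph.

\noindent{\bf A6.} The events $\{e\in E_t\}$, over all $t$ and $e\in\EE_t$, are independent, and their probabilities are at most some $p^*\in(0,1)$.

\noindent{\bf A7.} For some $K$, the positive graph of every window has a spanning tree.

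\noindent{\bf A8.} For some $K$, the negative graph of every window is weakly connected.

\noindent{\bf A9.} A3 holds and, for some $K$, the positive graph of every window has a spanning tree when restricted to any positive cluster of $\G_*$.

\section{Main Results}

Each theorem below contains the theorem of \cite{source} with the same number.

\subsection{General Conditions}

The first result concerns a fixed underlying graph.

\begin{thm}\label{t1}
Assume A1 and $0<\alpha<1/(n-1)$. Let $\G_t=\G$ for all $t$, where every positive cluster of $\G$ has a spanning tree of positive arcs.
\begin{itemize}
\item[(i)] If $\sum_t d_t<\infty$, then for every $s(0)$, each $s_i(t)$ converges a.s.\ to a finite limit.
\item[(ii)] Suppose that $\sum_t d_t=\infty$, that $\G$ has exactly two positive clusters $\V_1,\V_2$, neither containing a negative arc, and that any two nodes in different clusters are joined by a negative arc in at least one direction. Then $\HH(t)\to\infty$ a.s.\ whenever $\max_{i\in\V_1}s_i(0)<\min_{i\in\V_2}s_i(0)$.
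\end{itemize}
\end{thm}

\begin{remark}
In \cite{source}, part (ii) is asserted for infinitely many initial states. The states above form a nonempty open set.
\end{remark}

\subsection{Deviation Consensus}

Given a block length $K_0$, let $I_m=\{mK_0,\dots,(m+1)K_0-1\}$. The next theorem is the one from which the other convergence statements are derived.

\begin{thm}\label{t2}
Assume A1, A7 and $0<\alpha<1/(n-1)$. Fix an integer $K_0\ge(n-1)K$ and put
\[
X_m=\frac{p_*^{n-1}\rho_*^{K_0}}{2}\prod_{t\in I_m}b_t(1-d_t),\qquad
Y_m=\big(1+2\beta(n-1)\big)^{K_0}\Big(1-\prod_{t\in I_m}(1-d_t)\Big).
\]
If $Y_m\le X_m$ for all $m$ and $\sum_m X_m=\infty$, then $\HH(t)\to0$ a.s.\ for every $s(0)$. Moreover,
\begin{equation}\label{rate}
\E\Big\{\sup_{t\ge mK_0}\HH(t)\Big\}\le 2\,\HH(0)\prod_{k<m}(1-X_k),\qquad m\ge0.
\end{equation}
\end{thm}

\begin{remark}
The statement in \cite{source} takes $K_0=(2n-3)K$ and assumes $0\le X_m-Y_m\le1$ and $\sum_m(X_m-Y_m)=\infty$. These hypotheses imply ours.
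\end{remark}

\subsection{Almost Sure Divergence}

If the negative arcs connect the network and positive updates are rare enough, the spread grows without bound.

\begin{thm}\label{t3}
Assume A1, A6, A8 and $0\le\alpha<1/(2(n-1))$. Let $b_t\equiv b$ and $d_t\equiv d$, with $d\in(0,1)$ and $\beta>0$ fixed. There is $b_\star>0$ such that, if $b<b_\star$, then $\HH(t)\to\infty$ a.s.\ for every $s(0)$ with $\HH(0)>0$.
\end{thm}

\begin{remark}
The excluded initial states form a line. Hence divergence holds for Lebesgue almost every $s(0)$, as stated in \cite{source}.
\end{remark}

\subsection{State Clustering}

The last result gives a common limit within each positive cluster.

\begin{thm}\label{t4}
Assume A1, A3, A9 and $0<\alpha<1/(n-1)$. Fix an integer $K_0\ge(n-1)K$ and put $J(m)=\prod_{t\in I_m}b_t$. Suppose that $\sum_m J(m)=\infty$ and $\sum_t d_t<\infty$. Then for every $s(0)$ and every positive cluster $C$ of $\G_*$, there is a real random variable $w_C$ such that a.s.\ $s_i(t)\to w_C$ for all $i\in C$.
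\end{thm}

\begin{remark}
The statement in \cite{source} takes $K_0=(2n-3)K$ and also requires $\sum_{t\in I_m}d_t/J(m)\to0$. That requirement is not needed.
\end{remark}

\section{Proofs of Statements}

The convergence statements form the chain
\[
\text{Lemmas \ref{step} and \ref{block}}\ \Longrightarrow\ \text{Theorem \ref{t2}}\ \Longrightarrow\ \text{Theorem \ref{t4}}\ \Longrightarrow\ \text{Theorem \ref{t1}(i)}.
\]
The two divergence statements are proved directly.

\subsection{Supporting Lemmas}

Define the matrix $P_t$ by $(P_tx)_i=x_i+\alpha\sum_{j\in N_i^+(t)}(x_j-x_i)$. With $P_t^0$ the identity, (\ref{model}) reads
\begin{equation}\label{matrix}
s(t+1)=P_t^{B_t}s(t)+\beta D_t h^-(t).
\end{equation}
For $0\le\alpha<1/(n-1)$, the matrix $P_t$ is stochastic, its diagonal is positive, and its nonzero entries are at least $\rho_*$.

\begin{lem}\label{step}
If $0\le\alpha<1/(n-1)$, then
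\[
\big(1-2\alpha(n-1)B_t\big)\HH(t)\le\HH(t+1)\le\big(1+2\beta(n-1)D_t\big)\HH(t).
\]
\end{lem}

\noindent{\it Proof.} We have $|h_i^\pm(t)|\le(n-1)\HH(t)$. The upper bound follows from (\ref{matrix}), since a stochastic matrix does not increase the spread. At a node with maximal state $h_i^-(t)\ge0$, so that node falls by at most $\alpha(n-1)B_t\HH(t)$. Likewise, a node with minimal state rises by at most this amount. \done

\begin{lem}\label{block}
Assume A1, A7, $0<\alpha<1/(n-1)$ and $K_0\ge(n-1)K$. For $t_0\ge0$ let $\Phi=P_{t_0+K_0-1}\cdots P_{t_0}$. Then
\[
\E\,\delta(\Phi x)\le\big(1-p_*^{n-1}\rho_*^{K_0}\big)\delta(x)\qquad\text{for all }x\in\mathbb{R}^n.
\]
\end{lem}

\noindent{\it Proof.} Shift time so that $t_0=0$. By translating and scaling $x$, it suffices to prove $\E\,\delta(\Phi x)\le1-p_*^{n-1}\rho_*^{K_0}$ on the cube $[0,1]^n$. The left side is convex in $x$, so we may take $x\in\{0,1\}^n$.

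Let $x(t)=P_{t-1}\cdots P_0x\in[0,1]^n$ and $Z_c(t)=\{i:x_i(t)=c\}$ for $c=0,1$. A node $i$ lies in $Z_c(t+1)$ only if $i$ and all of $N_i^+(t)$ lie in $Z_c(t)$. In particular, both sets can only shrink.

Suppose both are nonempty at the start of a window. They are disjoint, so one of them misses a root of the positive graph of the window. Hence some arc of $\EE_\tau^+$, with $\tau$ in the window, enters that set from outside. Given the past, this arc is sampled in slot $\tau$ with probability at least $p_*$, and then the set loses a node during the window.

Thus, with probability at least $p_*^{n-1}$, each of the first $n-1$ disjoint windows either starts with an empty set or removes a node. There are only $n$ nodes, so on this event $Z_0(K_0)$ or $Z_1(K_0)$ is empty. The nonzero entries of $\Phi$ are at least $\rho_*^{K_0}$, and hence so are those of $\Phi x$ and of $\Phi(\one-x)=\one-\Phi x$. Therefore $\delta(\Phi x)\le1-\rho_*^{K_0}$ on this event. Elsewhere $\delta(\Phi x)\le1$. \done

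\subsection{Proof of Theorem \ref{t1}}

In both parts we condition on the two attention sequences. This makes them deterministic and leaves the law of the sampled arcs unchanged.

\medskip
\noindent(i) By Borel--Cantelli, we may assume that $D_t=0$ eventually. Delete the slots with $B_t=D_t=0$, in which nothing moves. If finitely many slots remain, $s(t)$ is eventually constant. Otherwise the remaining slots form an instance of the model that satisfies A1, A3 and A9 with $K=1$, and in which eventually $b_t=1$ and $d_t=0$. Theorem~\ref{t4} applies.

\medskip
\noindent(ii) Let $\ell(t)=\max_{i\in\V_1}s_i(t)$, $u(t)=\min_{i\in\V_2}s_i(t)$ and $g=u(0)-\ell(0)>0$. The matrix $P_t$ averages within clusters. While $\ell(t)<u(t)$, every negative arc pushes a node of $\V_1$ down or a node of $\V_2$ up. By induction, $\ell$ is nonincreasing and $u$ is nondecreasing.

Choose a root in each cluster and a negative arc $e_0$ joining them. After exchanging the clusters and negating $s$ if necessary, $e_0$ ends at the root $r$ of $\V_2$. In (\ref{matrix}) the last term is nonnegative on $\V_2$. It is at least $\beta g$ at $r$ when $D_t=1$ and $e_0\in E_t$; call this a \emph{push}. Since $\HH(t)\ge s_r(t)-\ell(0)$, it suffices to show that $s_r(t)\to\infty$.

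By Borel--Cantelli, we may assume that $D_t=1$ infinitely often, and then a.s.\ there are infinitely many pushes. If $B_t=0$ eventually, then $s_r$ is eventually nondecreasing and we are done.

Otherwise, list the arcs $e_1,\dots,e_k$ of a positive spanning tree of $\V_2$ so that each starts at $r$ or at the end of an earlier one. Choose infinitely many disjoint intervals $[t_0,t_k]$, where $D_{t_0}=1$ and $t_1<\dots<t_k$ are the first $k$ slots after $t_0$ with $B_t=1$. The events $\{e_j\in E_{t_j},\ 0\le j\le k\}$ for these intervals are independent and have probability at least $p_*^{k+1}$. So a.s.\ infinitely many occur.

On such an event, consider the excesses $s_i(t)-u(t_0)\ge0$ for $i\in\V_2$ and $t\ge t_0$. The push gives $r$ an excess of at least $\beta g$. Slots with $B_t=0$ lower no excess. In slot $t_j$, $j\ge1$, each node keeps at least a fraction $\rho_*$ of its excess, and $e_j$ transmits at least that fraction. So after slot $t_j$, the ends of $e_0,\dots,e_j$ have excess at least $\beta g\rho_*^j$. Thus $u(t_k+1)\ge u(t_0)+\beta g\rho_*^k$. This happens infinitely often, so $s_r(t)\ge u(t)\to\infty$. \done

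\begin{remark}
Part (ii) is the one place where our argument is longer than that of \cite{source}. The proof there takes $u-\ell$ to grow whenever a negative arc acts between nodes attaining $u$ and $\ell$. This can fail: if that arc acts alone and its end is tied with another node of the same cluster, the gap is unchanged. Passing the push along a tree repairs this step.
\end{remark}

\subsection{Proof of Theorem \ref{t2}}

Let $a_m=\E\HH(mK_0)$, which is finite by Lemma~\ref{step}, and let
\[
R_m=\max_{mK_0\le t\le(m+1)K_0}\HH(t)-\HH(mK_0)\ \ge0.
\]
By Lemma~\ref{step}, $R_m\le(1+2\beta(n-1))^{K_0}\HH(mK_0)$, and $R_m=0$ unless $D_t=1$ for some $t\in I_m$. The state $s(mK_0)$, the attentions in $I_m$ and the arcs sampled in $I_m$ are independent. Hence $\E R_m\le Y_ma_m\le X_ma_m$.

Let $Q$ be the event that $B_t=1$ and $D_t=0$ throughout $I_m$. On $Q$ we apply Lemma~\ref{block}, and off $Q$ we use $\HH((m+1)K_0)\le\HH(mK_0)+R_m$. Since $p_*^{n-1}\rho_*^{K_0}\PP(Q)=2X_m$, this gives
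\begin{equation}\label{rec}
a_{m+1}\le(1-2X_m)a_m+\E R_m\le(1-X_m)a_m.
\end{equation}
In particular $\E R_m\le X_ma_m\le a_m-a_{m+1}$. Telescoping,
\[
\E\Big\{\sup_{t\ge mK_0}\HH(t)\Big\}\le a_m+\sum_{k\ge m}\E R_k\le2a_m.
\]
Together with (\ref{rec}) this proves (\ref{rate}). The right side of (\ref{rate}) tends to zero because $\sum_mX_m=\infty$. So $\limsup_t\HH(t)$ has mean zero and vanishes a.s. \done

\subsection{Proof of Theorem \ref{t3}}

Put $\gamma=1-2\alpha(n-1)\in(0,1]$. Lemma~\ref{step} gives $\HH(t+1)\ge\gamma^{B_t}\HH(t)$, so the spread stays positive. Choose an integer $L$ with $(1+\beta)^L\ge2(n-1)$, and split the first $T=n(n-1)LK$ slots into $n(n-1)L$ windows.

By A8, each window has a negative arc whose two nodes differ \emph{at time $0$} by at least $\HH(0)/(n-1)$. Some arc $e=(i,j)$ serves for at least $L$ windows. Let $F$ be the event that
\[
B_t=0,\quad D_t=1,\quad E_t^-=\{e\}\cap\EE_t^-\qquad\text{for all }t<T.
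\]
By A1 and A6, $\PP(F)\ge((1-b)q)^T$ with $q=d\,p_*(1-p^*)^{n(n-1)}$. On $F$ only node $j$ moves, and $s_j-s_i$ is multiplied by $1+\beta$ at least $L$ times, so $\HH(T)\ge2\HH(0)$. Therefore
\[
\E\Big\{\frac{\HH(0)}{\HH(T)}\Big\}
\le\E\Big\{\gamma^{-\sum_{t<T}B_t}-\frac12\,1_F\Big\}
\le\Big(1-b+\frac b\gamma\Big)^T-\frac12\big((1-b)q\big)^T=:\theta(b).
\]
The function $\theta$ is continuous and $\theta(0)<1$. Choose $b_\star>0$ so that $\theta(b)<1$ for $0\le b<b_\star$.

The same estimate holds from time $mT$, conditionally on $s(mT)$. Hence $\E\{1/\HH(mT)\}\le\theta(b)^m/\HH(0)$. For $b<b_\star$, the sum $\sum_m1/\HH(mT)$ thus has finite mean, and $\HH(mT)\to\infty$ a.s. Finally, $\HH(t)\ge\gamma^T\HH(mT)$ for $mT\le t<(m+1)T$. \done

\subsection{Proof of Theorem \ref{t4}}

Fix $M\ge0$ and modify the process by setting $D_t=0$ for $t\ge MK_0$. No positive arc enters $C$. So from time $MK_0$ on, the nodes of $C$ only average among themselves, and the intervals $[\min_{i\in C}s_i(t),\max_{i\in C}s_i(t)]$ are nested.

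Their lengths tend to zero a.s. This is trivial if $|C|=1$. Otherwise, condition on $s(MK_0)$ and apply Theorem~\ref{t2} to the network on $C$ started at that time. Indeed, A9 gives A7, the conditions on $\alpha$ and $K_0$ persist because $|C|\le n$, we have $Y_m=0$, and $X_m$ is a fixed positive multiple of $J(M+m)$.

So in the modified process the states in $C$ a.s.\ have a common finite limit. The original process coincides with it with probability at least $1-\sum_{t\ge MK_0}d_t$. Let $M\to\infty$. \done

\section{Conclusions}

The four theorems of \cite{source} follow from first-moment estimates and the Borel--Cantelli lemmas. One contraction bound, checked on zero-one states, yields all three convergence statements. It also allows shorter blocks and removes the ratio condition from the clustering theorem. We have not tried to optimize the constants, and independence over time is used throughout.

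\end{document}
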